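# Arithmetic Discontinuities in the Heavy-traffic Delay of Skip-the-Longest-Queues with Rare Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed number $n$ of heterogeneous discrete-time queues with bounded i.i.d. arrivals and bounded, non-degenerate i.i.d. services. Jobs are dispatched by the $k$-SLQ-$d$ policy of Luo and Zubeldia, which observes the queues every $T=k(n-d)$ slots and skips the $d$ longest. We take $d$ strictly above the threshold for throughput optimality, and let the capacity slack $\epsilon$ vanish while $T$ diverges.

For $d=1$ and rationally independent service rates, the mean total queue length exceeds the resource-pooling benchmark by $(n\mu_{\max}+o(1))T$. If $\epsilon T$ stays bounded, any rational relation among the rates makes the coefficient of $T$ strictly smaller. Hence, for $d=1$ and $T$ of order $1/\epsilon$, the leading-order delay is discontinuous at every rationally dependent rate vector. For two servers with rates $ag$ and $bg$, where $a\ge b+2$ are coprime integers, the coefficient is exactly $2\mu_{\max}-\frac32 g$ when $\epsilon T\to\infty$.

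For general $d$ and $T$ of order $1/\epsilon$, every limit of the scaled total queue length is an exponential variable plus an independent shift. The shift takes finitely many values if the rates are rationally independent, and infinitely many if all their ratios are rational.

## 1. Introduction

A dispatcher in front of parallel servers must pay for what it knows about their queues. Luo and Zubeldia [1] showed that in heavy traffic it can pay very little. Their policy, $k$-Skip-the-$d$-Longest-Queues ($k$-SLQ-$d$), observes the queues once every $T=k(n-d)$ slots. In between, it runs Round-Robin over the $n-d$ queues that were shortest. For $d$ large enough, they proved that it is asymptotically delay optimal whenever $T=o(\epsilon^{-1/2})$, where $\epsilon$ is the capacity slack.

The policy never uses the service rates, and the conditions in [1] involve them only through inequalities. One would therefore expect a small change in the rates to have a small effect. In this paper we ask whether this is true once sampling is rare enough to affect the delay: *is the heavy-traffic delay a continuous function of the service rates?*

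It is not. Take two servers and $T\gg1/\epsilon$. If the rates are $3$ and $1$, the mean total queue length is asymptotically $4.5\,T$. If $3$ is replaced by an irrational number $\mu_1$ arbitrarily close to it, the mean is asymptotically $2\mu_1T\approx 6\,T$.

The closest earlier results are those of [1] and its sequel [2]. For fixed $n$, the bound in [1] on the excess over the resource-pooling benchmark is $O(T/\sqrt\epsilon)$. In [2], delay optimality for $T=o(\epsilon^{-1/2})$ is extended to a broad class of periodically sampled policies, and an exponential limit law is established. These papers build on the drift method [3] and the transform method [4]. Neither identifies the size of the excess, and both compare different values of $d$ by simulation.

The oscillations caused by stale information were documented by Mitzenmacher [5]. Stale information has since been studied in many-server fluid limits [6], in diffusion limits with estimated queue lengths [7], and in deterministic models with periodic updates [8]. Arithmetic also plays a known role in open-loop routing, where the routing sequence is designed in advance [9, 10]. In our setting the routing sequence is produced by feedback in a noisy system.

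The deterministic dynamics behind our results is a piecewise translation. For $d=1$ and $d=n-1$ it is error diffusion on a regular simplex. Adler, Nowicki, Świrszcz, Tresser and Winograd [11] proved that error diffusion on an acute simplex with ergodic input has an absorbing set that tiles space. Related results on tiling and on attractors of piecewise translations appear in [12, 13]. We take from this literature the idea of projecting the dynamics to a rotation of a torus, and we prove the facts that we need directly.

### 1.1. Our contribution

Our results come from two observations.

(i) Over one sampling period, a queue receives either no jobs or a block of nearly deterministic size. The dispatcher therefore has no control over the queue lengths modulo the block size. These residues follow a rotation determined by the service rates.

(ii) Unused service raises the total queue length until the oscillating queues no longer hit zero. If the rates are rationally independent, the rotation finds the deepest trough of the oscillation long before the total can fall again. If they satisfy a rational relation, the rotation can avoid that trough.

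Throughout, $n$ is fixed, $\epsilon\to0$, $T\to\infty$, and $d$ satisfies the strict condition used for delay optimality in [1].

1. For rationally independent rates, we obtain the exact coefficient of $T$ in the mean excess when $d=1$, when $d=n-1$, and for every $d$ when the rates are close enough to each other. No relation between $T$ and $\epsilon$ is needed. In the remaining cases we obtain finitely many candidate constants, which bound the coefficient.
2. For $d=1$ and bounded $\epsilon T$, the coefficient tends to $n\mu_{\max}$ *if and only if* the rates are rationally independent.
3. For every $d$ and $\epsilon T\to\tau\in(0,\infty)$, the limit laws for independent rates and for rates with rational ratios are of different types.
4. For two servers with a rational rate ratio, other than $1$ and $(b+1)/b$, we find the exact limit law when $\epsilon T\to\infty$. It involves the greatest common divisor of the rates.
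5. For independent rates, $d=1$ has a strictly smaller asymptotic excess than every other $d$ at the same message rate, whenever $d=1$ satisfies the condition above.

Our method is to study the stationary system as seen by a unit of unused service. We show that its past converges to a trajectory of a deterministic map, however small $\epsilon$ is relative to $1/T$. For dependent rates, we combine this with unique continuation for an elliptic equation.

### 1.2. Basic notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_J$ for the indicator vector of $J\subset[n]$. For $x\in\mathbb R^n$, let $x_\Sigma=\sum_ix_i$ and $x_\perp=x-(x_\Sigma/n)\mathbf 1$. The Euclidean norm is $\|x\|$, and $x^+$ is the coordinatewise positive part. We set
$$\mathbb V=\{x\in\mathbb R^n:x_\Sigma=0\},\qquad \mathbb L=\mathbb V\cap\mathbb Z^n .$$
For $C\subset \mathbb V$, the interior $C^\circ$ is taken in $\mathbb V$. The letter $D$ denotes positive constants that do not depend on $k$ or $\epsilon$ and may change from line to line.

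## 2. Queueing model and dispatching policy

### 2.1. Discrete-time queueing model

There are $n\ge2$ queues. In slot $l$, a batch of $A(l)$ jobs arrives and is sent to a single queue, and server $i$ can complete $S_i(l)$ jobs. If $A_i(l)$ is the number of jobs sent to queue $i$, then
$$Q_i(l+1)=[Q_i(l)+A_i(l)-S_i(l)]^+=Q_i(l)+A_i(l)-S_i(l)+U_i(l),$$
where $U_i(l)$ is the unused service.

The sequences $A,S_1,\dots,S_n$ are mutually independent. Each is i.i.d., takes nonnegative integer values, and is bounded uniformly in $\epsilon$. The service laws are fixed, with means $\mu_i>0$ and variances $\sigma_i^2>0$. With $M=\sum_i\mu_i$, we assume that $E[A]=M-\epsilon$ and that $\operatorname{Var}(A)\to\sigma_A^2$ as $\epsilon\to0$. We put
$$\sigma_\epsilon^2=\operatorname{Var}(A)+\sum_i\sigma_i^2,\qquad \sigma^2=\lim_{\epsilon\to0}\sigma_\epsilon^2 .$$

The rates are *(rationally) independent* if $\langle w,\mu\rangle\neq0$ for every nonzero $w\in\mathbb Z^n$, and *dependent* otherwise. Almost every rate vector is independent. The rates are *commensurate* if every ratio $\mu_i/\mu_j$ is rational.

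### 2.2. The $k$-SLQ-$d$ policy

Fix $d\in\{1,\dots,n-1\}$, and let $m=n-d$ and $T=km$. Time is divided into *cycles* of $T$ slots. At the start of a cycle, the dispatcher selects the $m$ shortest queues, breaking ties at random, and skips the others. It then makes $k$ Round-Robin passes over the selected queues, using one slot per queue in each pass.

We always assume that
$$m\,\mu_{\max}<M. \tag{1}$$
This is the condition under which delay optimality is proved in [1]. By [1, Corollary 3.2], the system is then stable for every $k$ and every $\epsilon>0$. Let $Q$ be a stationary queue length vector at the start of a cycle.

Under any policy, the mean total queue length is at least $\sigma_\epsilon^2/(2\epsilon)-O(1)$ [3]. We study the excess per slot of the sampling period,
$$\Delta=\frac1T\left(E[Q_\Sigma]-\frac{\sigma_\epsilon^2}{2\epsilon}\right).$$
Averaging the queue lengths over a whole cycle changes $\Delta$ by at most $\epsilon$ (Section 4.2). By Little's law, our results are therefore also results on the mean delay.

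**All limits are taken along sequences with $\epsilon\to0$ and $k\to\infty$.**

### 2.3. The cycle dynamics

Let $p_i=m\mu_i/M$. Then $p_\Sigma=m$, and $0<p_i<1$ by (1). For $x\in\mathbb R^n$, let $\mathcal J(x)$ be the family of $m$-element sets $J$ such that $x_i\le x_j$ for all $i\in J$ and $j\notin J$.

Measure queue lengths in units of $kM$, and ignore noise, slack and unused service. One cycle then acts as
$$x(t+1)=x(t)+\mathbf 1_{J(t)}-p,\qquad J(t)\in\mathcal J(x(t)). \tag{2}$$

A *free orbit* is a bounded solution $(x(t))_{t\in\mathbb Z}$ of (2) in $\mathbb V$. Let $\mathcal A$ be the set of all points on free orbits. A *cell* is the set of limit points of a free orbit as $t\to-\infty$. For a compact $C\subset\mathbb V$, define
$$\beta(C)=n\max_{x\in C}\max_{i}(-x_i),\qquad c(C)=\frac Mm\,\beta(C).$$
Thus $\beta(C)$ is the smallest total $z$ for which $C+(z/n)\mathbf 1$ lies in $\mathbb R_+^n$.

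## 3. Main results

In this section, $\mathcal E$ is an exponential random variable with mean $\sigma^2/2$.

### 3.1. Rationally independent rates

**Theorem 3.1.** *Suppose that (1) holds and that the rates are independent. Then there are finitely many cells $C_1,\dots,C_r$, and each satisfies $c(C_j)\ge(n-1)M/(n-d)$. Moreover:*

*(a) Whatever the relative speeds of $\epsilon\to0$ and $k\to\infty$,*
$$\min_jc(C_j)\le\liminf\Delta\le\limsup\Delta\le\max_jc(C_j).$$

*(b) If $\epsilon T\to\tau\in(0,\infty)$, then $\epsilon Q_\Sigma$ is tight. Every subsequential limit has the form $\mathcal E+\tau W$, where $W$ is independent of $\mathcal E$ and takes values in $\{c(C_1),\dots,c(C_r)\}$.*

The proof is given in Section 4. When there is only one cell, the theorem gives exact asymptotics.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\mathcal A$ is the only cell in each of the following cases:*

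*(i) $d=1$, in which case $c(\mathcal A)=n\mu_{\max}$;*

*(ii) $d=n-1$;*

*(iii) $\mu_{\max}/\mu_{\min}<1+\delta_0$, for some $\delta_0>0$ depending only on $n$ and $d$. Here $\beta(\mathcal A)\to n-1$ as $\mu_{\max}/\mu_{\min}\to1$.*

*In these cases*
$$E[Q_\Sigma]=\frac{\sigma_\epsilon^2}{2\epsilon}+\big(c(\mathcal A)+o(1)\big)T,$$
*and $\epsilon Q_\Sigma\Rightarrow\mathcal E+\tau c(\mathcal A)$ if $\epsilon T\to\tau\in(0,\infty)$.*

The proof is given in Section 5.

### 3.2. Skipping the longest versus joining the shortest queue

Policies with the same $T$ have the same message rate, so $\Delta$ compares them at equal communication cost.

**Corollary 3.3.** *Suppose that the rates are independent and that $(n-1)\mu_{\max}<M$. Write $\Delta_d$ for the value of $\Delta$ under $k$-SLQ-$d$. Then, for $2\le d\le n-1$,*
$$\frac{\liminf\Delta_d}{\lim\Delta_1}>\frac{(n-1)^2}{n(n-d)}>1 .$$

Indeed, Theorems 3.1 and 3.2 bound the ratio below by $(n-1)M/\big((n-d)n\mu_{\max}\big)$. In particular, repeatedly joining the shortest queue produces more than $n-2$ times the excess of skipping the longest one. Simulations in [1] showed an effect of this kind for identical servers.

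### 3.3. Rationally dependent rates

The independence assumption above cannot be removed.

**Theorem 3.4.** *Suppose that (1) holds.*

*(a) If $d=1$, the rates are dependent and $\epsilon T$ is bounded, then $\limsup\Delta<n\mu_{\max}$.*

*(b) Let $d$ be arbitrary, let the rates be commensurate, and let $\epsilon T\to\tau\in(0,\infty)$. Then $\epsilon Q_\Sigma$ is tight. Every subsequential limit has the form $\mathcal E+\tau W$, where $W$ is bounded, independent of $\mathcal E$, and not supported on a finite set.*

The proof is given in Appendix A. The law of $\mathcal E+\tau W$ determines the law of $W$, so no limit in (b) is of the type in Theorem 3.1(b).

Now take $d=1$ and $\epsilon T\to\tau\in(0,\infty)$. For independent rates,
$$\lim\epsilon E[Q_\Sigma]=\frac{\sigma^2}2+\tau n\mu_{\max}.$$
For dependent rates, the limit superior is strictly smaller than this expression. The expression is continuous and independent rates are dense. The heavy-traffic delay therefore jumps down at every dependent rate vector satisfying (1), including that of identical servers.

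### 3.4. The size of the jump for two servers

For $n=2$, condition (1) always holds, and $\Delta\to2\mu_{\max}$ when $\mu_1/\mu_2$ is irrational.

**Theorem 3.5.** *Let $n=2$, $\mu_1=ag$ and $\mu_2=bg$, where $g>0$ and $a,b$ are coprime positive integers with $a\ge b+2$. If $\epsilon T\to\infty$, then $Q_\Sigma/T$ converges in distribution to the uniform law on $[2\mu_1-2g,\ 2\mu_1-g]$, and*
$$\Delta\to2\mu_{\max}-\tfrac32\,g .$$

The proof is given in Appendix B. Since $g=M/(a+b)$, the jump is inversely proportional to the denominator of $\mu_1/M$, as in Thomae's function. The example in the introduction is $a=3$, $b=g=1$.

## 4. Proof of Theorem 3.1

We first study the dynamics (2), then the stationary system as seen by unused service, and then combine the two. Independence of the rates is assumed only where stated.

### 4.1. Geometry of the cycle dynamics

**Lemma 4.1.** *Let $0<\gamma\le\min_i\min\{p_i,1-p_i\}$, $c_0=\gamma/(2\sqrt n)$ and $R=2n^{3/2}/\gamma$. If $J\in\mathcal J(x)$ and $y=x+\mathbf 1_J-p$, then*
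$$\|(y^+)_\perp\|\le\|y_\perp\|\le\max\{\|x_\perp\|-c_0,\ R\}.$$

*Proof.* The first inequality follows from $\|y_\perp\|^2=n^{-1}\sum_{i<j}(y_i-y_j)^2$.

For the second, note that $\mathbf 1_J$ minimizes $\langle x,q\rangle$ over $q\in[0,1]^n$ with $q_\Sigma=m$. Take for $q$ the vector obtained from $p$ by moving mass $\gamma$ from a largest coordinate of $x$ to a smallest one. This gives
$$\langle x,\mathbf 1_J-p\rangle\le-\gamma(\max_ix_i-\min_ix_i)\le-\gamma\|x_\perp\|/\sqrt n .$$
Hence $\|y_\perp\|^2\le\|x_\perp\|^2-4c_0\|x_\perp\|+n$. If $\|x_\perp\|\ge R/2$, this is at most $(\|x_\perp\|-c_0)^2$. Otherwise $\|y_\perp\|\le R/2+\sqrt n\le R$. ∎

Consequently, forward solutions of (2) are bounded, and free orbits lie in the ball of radius $R$. Pointwise limits of solutions are solutions, because the relation $J\in\mathcal J(x)$ is closed. A diagonal argument then shows that $\mathcal A$ is nonempty and compact. It is forward invariant and contains every cell.

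Let $\Gamma$ be the closed subgroup of $\mathbb V$ generated by the vectors $\mathbf 1_J-p$ with $|J|=m$. Their differences generate $\mathbb L$, so $\mathbb L\subset\Gamma$. Modulo $\mathbb L$, they all equal one element $v$. Thus (2) projects to the rotation by $v$ on the torus $\mathbb V/\mathbb L$.

**Lemma 4.2.** *The following are equivalent: the rates are independent; every $w\in\mathbb Z^n$ with $\langle w,p\rangle\in\mathbb Z$ is a multiple of $\mathbf 1$; $\Gamma=\mathbb V$. If the rates are commensurate, then $\Gamma$ is discrete.*

*Proof.* If $\langle w,p\rangle=j\in\mathbb Z$ and $w\notin\mathbb Z\mathbf 1$, then $mw-j\mathbf 1$ is a nonzero integer vector orthogonal to $\mu$. Conversely, a nonzero integer vector orthogonal to $\mu$ is orthogonal to $p$ and is not a multiple of $\mathbf 1$. This proves the first equivalence.

The nontrivial characters of $\mathbb V/\mathbb L$ are $x\mapsto\exp(2\pi \mathrm i\langle w,x\rangle)$ with $w\in\mathbb Z^n\setminus\mathbb Z\mathbf 1$. Such a character equals $1$ at $v$ exactly when $\langle w,p\rangle\in\mathbb Z$. This proves the second equivalence.

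Finally, commensurate rates make $p$ a rational vector. ∎

For independent rates, every forward or backward orbit of the rotation is therefore dense.

**Lemma 4.3.** *Suppose that the rates are independent, and let $C$ be a cell.*

*(a) $C+\mathbb L=\mathbb V$, $C^\circ\neq\emptyset$ and $\beta(C)\ge n-1$.*

*(b) A solution of (2) that starts in $C^\circ$ stays in $C$, however ties are broken.*

*(c) Distinct cells have disjoint interiors, and there are finitely many cells.*

*Proof.* (a) The backward orbit that defines $C$ is bounded and is dense modulo $\mathbb L$. Hence $C+\mathbb L=\mathbb V$, and $C^\circ\ne\emptyset$ by Baire's theorem.

It follows that every $y\in\mathbb R^n$ with $y_\Sigma=\beta(C)$ has an $\mathbb L$-translate in $\mathbb R_+^n$. This forces $\sum_i\lfloor y_i\rfloor\ge0$. If $\beta(C)<n-1$, the vector $y=(1,\dots,1,0)-\frac{n-1-\beta(C)}n\mathbf 1$ violates this inequality.

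(b) Suppose first that $y\in C^\circ$ and that $\mathcal J(y)$ has a single element $J$. Every point $y'$ near $y$ is a limit point of the orbit defining $C$, and that orbit uses $J$ near $y'$. So $y'+\mathbf 1_J-p\in C$. Thus steps without ties map $C^\circ$ into $C^\circ$.

It remains to approximate any finite solution $x(0),\dots,x(N)$ by solutions without ties. Draw an arc $i\to j$ with label $t$ whenever $i\in J(t)$, $j\notin J(t)$ and $x_i(t)=x_j(t)$. Such an arc implies
$$x_i(0)-x_j(0)\equiv t(p_i-p_j)\pmod 1.$$
Suppose that there is a simple directed cycle $i_1\to\dots\to i_h\to i_1$, with labels $t_1,\dots,t_h$, and put $t_0=t_h$. Summing along the cycle gives $\sum_l(t_l-t_{l-1})p_{i_l}\in\mathbb Z$. The coefficients sum to zero, so they all vanish by Lemma 4.2. All labels then equal some $t$, and $i_2$ lies both outside and inside $J(t)$. This is a contradiction.

The graph is therefore acyclic, and we can choose $y\in\mathbb V$ with $y_i<y_j$ along every arc. For small $s>0$, the sequence $x(t)+sy$ solves (2) with the same sets and without ties.

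(c) If $C^\circ$ meets a cell $C'$, the orbit defining $C'$ visits $C^\circ$ at arbitrarily negative times. Then $C'\subset C$ by (b). By symmetry, cells whose interiors meet are equal.

Almost every $y\in\mathbb V$ satisfies $y_i-y_j\notin\mathbb Z+(p_i-p_j)\mathbb Z$ for all $i\ne j$. For such a $y$, choose $t\ge0$ and $y'\in C^\circ$ with $y'+tv\equiv y$ modulo $\mathbb L$. The solution from $y'$ has no ties, so it stays in $C^\circ$. Hence $y\in C^\circ+\mathbb L$.

The volume of $C^\circ$ is thus at least that of $\mathbb V/\mathbb L$. Only finitely many disjoint sets of this volume fit in $\mathcal A$. ∎

### 4.2. The system as seen by unused service

Take a two-sided stationary version of the system, and index cycles by $t\in\mathbb Z$. Put
$$X(t)=\frac{Q(tT)}{kM},\qquad Z(t)=X_\Sigma(t).$$
Let $J(t)$ be the selected set. Let $u(t)$ be the vector of unused services during cycle $t$, divided by $kM$. Define $\xi(t)$ by
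$$X(t+1)=X(t)+\mathbf 1_{J(t)}-p+\xi(t)+u(t). \tag{3}$$

Different queues receive the arrivals of disjoint sets of slots. Given the past and $J(t)=J$, the coordinates of $\xi(t)$ are therefore independent, with
$$E[\xi_i]=-\frac{\epsilon\,\mathbf 1_J(i)}{M},\qquad \operatorname{Var}(\xi_i)=\frac{\mathbf 1_J(i)\operatorname{Var}(A)+m\sigma_i^2}{kM^2}. \tag{4}$$
Their centered third absolute moments are $O(k^{-3/2})$. The sum $\xi_\Sigma(t)$ is independent of the past.

Let $B$ be a constant that bounds the $\ell_1$ norms of $\xi(t)$, of $u(t)$, and of the change in the scaled queue length vector over any part of a cycle. We omit the time argument when $t=0$.

Let $V$ be uniform on $[0,1]$ and independent of everything else. Define
$$H=Z(1)-Vu_\Sigma,\qquad \bar u=\frac{m\epsilon}M,\qquad \widehat E[\,\cdot\,]=\frac{E[u_\Sigma\,\cdot\,]}{\bar u}.$$
The next lemma is a cycle-level form of the transform identity of [4]. It is also an instance of the work decomposition principle [14].

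**Lemma 4.4.** *$\widehat E$ is the expectation under a probability measure $\widehat P$. For $\theta>0$ and $z\ge0$,*
$$E[e^{-\theta Z}]=\frac{\theta\bar u}{E[e^{-\theta\xi_\Sigma}]-1}\,\widehat E[e^{-\theta H}], \tag{5}$$
$$\Delta=\frac Mm\widehat E[H]+\frac\epsilon2, \tag{6}$$
$$P(Z\le z)\le Dk\epsilon\,e^{z}. \tag{7}$$

*Proof.* We have $Z(1)-u_\Sigma=Z+\xi_\Sigma$. Integrating over $V$ gives
$$E[e^{-\theta(Z(1)-u_\Sigma)}]-E[e^{-\theta Z(1)}]=\theta E[u_\Sigma e^{-\theta H}].$$
Stationarity and the independence of $Z$ and $\xi_\Sigma$ now yield (5). Since $E[\xi_\Sigma]=-\bar u$, letting $\theta\downarrow0$ gives $E[u_\Sigma]=\bar u$.

Next, differentiate (5) at $\theta=0+$. This is justified by monotone convergence, since $Z\ge0$ and $H\ge-B$. We obtain
$$E[Z]=\frac{E[\xi_\Sigma^2]}{2\bar u}+\widehat E[H],\qquad E[\xi_\Sigma^2]=\frac{T\sigma_\epsilon^2+T^2\epsilon^2}{(kM)^2},$$
which is (6).

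Finally, $e^{-y}\ge1-y+y^2/D$ for $|y|\le B$. Hence $E[e^{-\xi_\Sigma}]-1\ge1/(Dk)$. Taking $\theta=1$ in (5) gives $E[e^{-Z}]\le Dk\epsilon$, and (7) follows. ∎

The expected unused service in a cycle is $T\epsilon$, and the expected net input per slot is $-\epsilon$. So the mean total queue length at any slot of the cycle is within $T\epsilon$ of $E[Q_\Sigma]$, as claimed in Section 2.2.

A *fluid path* is a sequence $(x(t))_{t\le1}$ in $\mathbb R_+^n$ such that
$$x(t+1)=\big(x(t)+\mathbf 1_{J(t)}-p\big)^+,\qquad J(t)\in\mathcal J(x(t)).$$
Its total $z(t)=x_\Sigma(t)$ is nondecreasing, so the path is bounded. The total increases exactly when the positive part changes a coordinate. We call this a *reflection*.

**Lemma 4.5.** *Under $\widehat P$, the variables $\big((X(t))_{t\le1},H\big)$ are tight, $H$ is uniformly integrable, and $\xi\to0$ in probability. Every subsequential limit $(x,H_*)$ has the following properties:*

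*(i) $x$ is almost surely a fluid path, and $z(1)$ is bounded by a constant;*

*(ii) almost surely, $x(0)$ or $x(1)$ has a zero coordinate;*

*(iii) given $x$, the variable $H_*$ is uniform on the possibly degenerate interval $[z(0),z(1)]$.*

We call $(x,H_*)$ a *Palm limit*.

*Proof.* **Step 1: good cycles.** Within a cycle, consider the $n$ service sequences and the $m$ arrival subsequences that correspond to the Round-Robin positions. Call the cycle *good* if all their centered partial sums are at most $k^{3/4}$ in absolute value, and *bad* otherwise. By Hoeffding's inequality, a cycle is bad with probability $q\le De^{-\sqrt k/D}$, independently of the past.

The one-dimensional reflection map is Lipschitz in the supremum norm. Hence there is $\eta=D(k^{-1/4}+\epsilon)$ such that, after a fraction $s$ of a good cycle $t$, scaled queue $i$ is within $\eta$ of
$$\big(X_i(t)+s(\mathbf 1_{J(t)}(i)-p_i)\big)^+ . \tag{8}$$
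We may also assume that $\|\xi(t)\|\le\eta$ in a good cycle. Expression (8) is monotone in $s$, and unused service requires an empty queue. Therefore, in a good cycle,
$$u_i(t)>0\quad\Longrightarrow\quad\min\{X_i(t),X_i(t+1)\}\le2\eta. \tag{9}$$

**Step 2: change of measure.** Let $F$ be an event determined by the arrivals and services in cycles $-\ell,\dots,0$. It is independent of $Z(-\ell)$, and $Z(-\ell)\le Z+B\ell$. By (7),
$$\widehat P(F,\ Z\le z)\le\frac B{\bar u}\,P(F)\,P\big(Z(-\ell)\le z+B\ell\big)\le Dk\,e^{z+B\ell}P(F). \tag{10}$$
The factor $\epsilon$ has cancelled. This is why no relation between $k$ and $\epsilon$ is needed.

**Step 3: bounding the state.** For small $\eta$, Lemma 4.1 shows that in a good cycle
$$\|X_\perp(t+1)\|\le\max\{\|X_\perp(t)\|-c_0/2,\ R+1\}.$$
A bad cycle raises this norm by at most $B$. Put $\alpha=c_0/(2B+c_0)$, and take $k$ so large that $q<\alpha$.

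On the event $\|X_\perp\|>R+1$, let $-\ell$ be the last negative time at which the norm was at most $R+1$. This time exists almost surely. Otherwise the law of large numbers would give $\|X_\perp(t)\|\to\infty$ as $t\to-\infty$ with positive probability, contradicting stationarity.

Each good cycle among $-\ell,\dots,-1$ lowers the norm by at least $c_0/2$, while the net change is positive. So at least $\alpha\ell$ of these cycles are bad, an event of probability at most $2^\ell q^{\alpha\ell}$. Also, $\|X_\perp\|\le R+1+B\ell$.

Under $\widehat P$, some queue empties during cycle $0$. Hence $\min_iX_i\le B$ and $Z\le n(B+\|X_\perp\|)$. By (10),
$$\widehat E\big[1+Z;\ \|X_\perp\|>R+1\big]\le\sum_{\ell\ge1}Dk\,\ell\,e^{D\ell}q^{\alpha\ell}\longrightarrow0 .$$
Outside this event, $Z\le z_0:=n(B+R+1)$. Since increments are bounded, tightness and uniform integrability follow.

**Step 4: the limit.** For each fixed $\ell\ge0$, (10) gives
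$$\widehat P(\text{cycle }-\ell\text{ is bad},\ Z\le z_0)=O(kq)\to0.$$
Properties (i) and (ii), and the convergence $\xi\to0$, now follow from Step 1. Property (iii) holds because $u_\Sigma=Z(1)-Z-\xi_\Sigma$, and $V$ remains uniform and independent under $\widehat P$. ∎

We record two consequences, valid for all rates. Along a subsequence with Palm limit $(x,H_*)$, equation (6) gives
$$\Delta\to\frac Mm E[H_*]. \tag{11}$$
If also $k\epsilon\to\kappa<\infty$, a Taylor expansion gives
$$k\big(E[e^{-\theta\xi_\Sigma}]-1\big)\to\frac{\theta\kappa m}M+\frac{\theta^2m\sigma^2}{2M^2}.$$
Then (5) yields
$$\frac{E[e^{-\theta Z}]}{k\epsilon}\to\frac{E[e^{-\theta H_*}]}{\kappa+\theta\sigma^2/(2M)}. \tag{12}$$
When $\kappa=\tau/m>0$, this says that
$$\epsilon Q_\Sigma=k\epsilon MZ\Rightarrow\mathcal E+\tau W,\qquad W=\frac MmH_*, \tag{13}$$
with $\mathcal E$ and $W$ independent.

### 4.3. Identification of the Palm limit

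Suppose now that the rates are independent. Let $x$ be a fluid path such that $x(0)$ or $x(1)$ has a zero coordinate. We claim that $z(0)=z(1)=\beta(C)$ for some cell $C$.

Let $z_-=\lim_{t\to-\infty}z(t)$. The reflections $z(t+1)-z(t)$ vanish as $t\to-\infty$. Hence suitable shifts of $x_\perp$ converge to a free orbit $y$ with $y(t)+(z_-/n)\mathbf 1\ge0$ for all $t$. The cell $C$ of this orbit satisfies $\beta(C)\le z_-$.

Every point of $C$ is a limit point of $x_\perp(t)$ as $t\to-\infty$. Since $C^\circ\neq\emptyset$, there is $t_0<0$ with $x_\perp(t_0)\in C^\circ$.

We show by induction that there is no reflection from time $t_0$ on. If there has been none up to time $t$, then the vector $x(t)+\mathbf 1_{J(t)}-p$ has its perpendicular component in $C$, by Lemma 4.3(b). Its total is at least $\beta(C)$, so it is nonnegative.

Thus $z(0)=z(1)\ge\beta(C)$, and $x_\perp(0),x_\perp(1)\in C$. The zero coordinate gives the reverse inequality, which proves the claim.

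By Lemma 4.5, every Palm limit therefore has $H_*\in\{\beta(C_1),\dots,\beta(C_r)\}$ almost surely. Theorem 3.1 follows from Lemma 4.3, (11) and (13). ∎

## 5. Proof of Theorem 3.2

In cases (i) and (ii), uniqueness of the cell is close to the regular-simplex case of [11]. We give a short argument that allows arbitrary tie-breaking and also covers (iii).

Suppose that $\mathcal A$ contains no nonzero point of $\mathbb L$. By compactness, there is an open ball $O$ around $0$ whose nonzero $\mathbb L$-translates all miss $\mathcal A$. By Lemma 4.3(a), every cell contains $O$. By Lemma 4.3(c), there is then only one cell $C$.

Every free orbit visits $C^\circ$ at arbitrarily negative times, so Lemma 4.3(b) gives $\mathcal A=C$. In particular, $0\in\mathcal A$. We now check in each case that $\mathcal A$ contains no nonzero lattice point.

**Case (i).** On a free orbit, each coordinate $i$ is skipped at arbitrarily negative times, since it would otherwise be unbounded. When it is skipped it is a largest coordinate, hence nonnegative. It then falls by $p_i$, and it increases until it is skipped again. Therefore, for $d=1$ and any rates satisfying (1),
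$$x_i\ge-p_i>-1\qquad\text{for all }x\in\mathcal A,\ i\in[n]. \tag{14}$$
This excludes nonzero lattice points and gives $\beta(\mathcal A)\le np_{\max}$.

From $0\in\mathcal A$ we may skip a fastest server. This reaches a point of $\mathcal A$ with a coordinate equal to $-p_{\max}$. So $\beta(\mathcal A)=np_{\max}$, that is, $c(\mathcal A)=n\mu_{\max}$.

**Case (ii).** The selected coordinate is a smallest one, hence nonpositive. The same argument gives $x_i\le1-p_i<1$ on $\mathcal A$, which excludes nonzero lattice points.

**Case (iii).** Consider first equal rates, and let
$$\Psi(x)=\sum_{i<j}(|x_i-x_j|-1)^+ .$$
In one step, a positive difference $x_i-x_j$ stays the same or falls by $1$, and a zero difference changes by at most $1$. So no term of $\Psi$ increases.

Moreover, some smallest coordinate is selected and some largest coordinate is skipped. The term of that pair is the largest one, so $\Psi$ falls by at least $\min\{1,\Psi/n^2\}$. If $\Psi$ were positive at some point of a free orbit, it would be unbounded in the past. Hence $\max_ix_i-\min_ix_i\le1$ on $\mathcal A$.

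Now let $\mu_{\max}/\mu_{\min}\to1$. By Lemma 4.1, the free orbits are uniformly bounded, and their limits are free orbits for equal rates. Thus $\max_ix_i-\min_ix_i\le1+o(1)$ on $\mathcal A$.

A nonzero point of $\mathbb L$ has $\max_ix_i-\min_ix_i\ge2$, so such points are eventually excluded. Also, $-nx_i=\sum_j(x_j-x_i)$ gives $\beta(\mathcal A)\le n-1+o(1)$. Lemma 4.3(a) gives the matching lower bound.

The remaining assertions follow from Theorem 3.1. ∎

## 6. Conclusion

When queues are sampled rarely, the heavy-traffic delay of Skip-the-Longest-Queues depends on the rational relations among the service rates. For $d=1$ and bounded $\epsilon T$, the coefficient $n\mu_{\max}$ holds exactly for the independent rate vectors. Experiments with equal or small integer rates can therefore understate the delay of nearby systems.

Three questions remain open. We do not know whether there is always a single cell when $2\le d\le n-2$. For dependent rates and bounded $\epsilon T$, we have not shown that $\Delta$ converges. Finally, Theorem 3.5 leaves out the ratios $1$ and $(b+1)/b$, for which our argument does not exclude unused service at the second server.

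## Appendix A. Proof of Theorem 3.4

For dependent rates, the state moves slowly modulo $\Gamma$, and this motion is diffusive. The next lemma says that unused service cannot keep such a diffusion in the orthant by acting only on hyperplanes with holes in them.

We pass to the limit in the stationary equations, in the manner of [15]. We also use a classical fact: a distributional solution of a homogeneous elliptic equation with constant coefficients is real analytic [16, Theorem 8.6.1].

**Lemma A.1.** *Suppose that $k\epsilon\to\kappa<\infty$ along a sequence with Palm limit $(x,H_*)$. Let $K\subset\mathbb R^n$ be closed, with $K+\Gamma=K$. Suppose that $K$ lies in finitely many hyperplanes $\{y_\Sigma=\text{constant}\}$ and contains none of them. Then*
$$P\big(z(0)=z(1),\ x(0)\in K\big)<1 .$$

*Proof.* Suppose that the probability is $1$.

**Step 1: a limiting measure.** Let $\rho_\epsilon$ be the law of $X$ divided by $k\epsilon$. By (7), a subsequence converges vaguely to a Radon measure $\rho$ on $\mathbb R_+^n$.

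The map $y\mapsto y_\Sigma$ is proper on the orthant. By (12) and the continuity theorem for Laplace transforms, the image of $\rho$ under this map is the convolution of the law of $H_*$ with the density $(2M/\sigma^2)e^{-2M\kappa z/\sigma^2}$ on $z\geq0$. In particular, this image is nonzero and has no atoms.

**Step 2: test functions.** For $\varphi\in C_c^\infty(\mathbb R^n\setminus K)$, put
$$f(y)=\int_\Gamma\varphi(y+w)\,dw,$$
where $dw$ is Haar measure on $\Gamma$. The function $f$ is smooth and $\Gamma$-invariant, with bounded derivatives. It vanishes when $|y_\Sigma|$ is large, and within some distance $\delta>0$ of $K$.

By (3) and invariance, $f(X(1))=f(X+\xi+u)$. Moreover,
$$\big|E[f(X+\xi+u)-f(X+\xi)]\big|\le D\bar u\,\widehat P\big(\operatorname{dist}(X,K)+\|\xi\|+u_\Sigma\ge\delta\big)=o(\epsilon),$$
by our assumption on the Palm limit. Stationarity gives $E[f(X+\xi)-f(X)]=o(\epsilon)$.

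This integrand vanishes unless $Z\le D$, an event of probability $O(k\epsilon)$ by (7). We expand it to second order using (4). The cubic remainder and the products of means contribute $O\big((k^{-3/2}+\epsilon^2)k\epsilon\big)=o(\epsilon)$. Therefore
$$\sum_iE\left[\frac{\mathbf 1_J(i)\sigma_A^2+m\sigma_i^2}{2M^2}\,\partial_{ii}f(X)-\frac{\kappa\mathbf 1_J(i)}M\,\partial_if(X)\right]=o(k\epsilon). \tag{15}$$

**Step 3: averaging the selected set.** Let $h$ be a derivative of $f$. The function $y_ih(y)$ is bounded on the orthant. By (3),
$$X_i(1)h(X(1))-X_ih(X)=(\mathbf 1_J(i)-p_i)h(X)+O(\|\xi\|+u_\Sigma)\,\mathbf 1\{Z\le D\}.$$
The left side has mean zero. The error has mean $O(k^{-1/2}\cdot k\epsilon+\epsilon)=o(k\epsilon)$. We may therefore replace $\mathbf 1_J(i)$ by $p_i$ in (15). Passing to the limit gives $\int\mathcal Lf\,d\rho=0$, where
$$\mathcal L=\sum_i\left(\frac{p_i\sigma_A^2+m\sigma_i^2}{2M^2}\,\partial_{ii}-\frac{\kappa p_i}M\,\partial_i\right).$$
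This operator is elliptic because every $\sigma_i^2$ is positive.

**Step 4: unique continuation.** Define a Radon measure $\tilde\rho$ on $\mathbb R^n$ by
$$\int\varphi\,d\tilde\rho=\int\!\!\int_\Gamma\varphi(y+w)\,dw\,d\rho(y).$$
We have shown that $\mathcal L^*\tilde\rho=0$ on $\mathbb R^n\setminus K$. Hence $\tilde\rho$ has a real analytic density there.

This open set is connected, because each of the finitely many hyperplanes has a relatively open part outside $K$. The density vanishes where $y_\Sigma<0$, so it vanishes on all of $\mathbb R^n\setminus K$.

Thus $\rho$ is carried by finitely many hyperplanes $\{y_\Sigma=\text{constant}\}$. This contradicts Step 1. ∎

**Proof of part (a).** Pass to a subsequence along which $\Delta$ tends to its limit superior, $k\epsilon$ converges, and there is a Palm limit $(x,H_*)$.

Suppose that $x_i(t)=0$. A selected coordinate ends its step at $1-p_i$ or above, so $i$ was skipped at time $t-1$. Since $d=1$, this gives $x_j(t-1)\le x_i(t-1)\le p_i$ for all $j$. Also $\sum_{j\ne i}(1-p_j)=p_i$. Hence
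$$z(t)=\sum_{j\ne i}x_j(t-1)+p_i\le np_{\max},$$
and equality forces $x(t-1)=p_{\max}\mathbf 1$.

Apply this with $t=1$ if $x(1)$ has a zero coordinate. Otherwise $z(1)=z(0)$, and we apply it with $t=0$. In both cases,
$$H_*\le z(1)\le np_{\max}. \tag{16}$$
For later use, note that (16) holds for $d=1$ without any restriction on $\epsilon T$.

Suppose that $E[H_*]=np_{\max}$. Then $z(0)=z(1)=np_{\max}$ almost surely, so $x(0)$ or $x(-1)$ equals $p_{\max}\mathbf 1$. A step from this point involves no reflection. Hence $x(0)\in K:=p_{\max}\mathbf 1+\Gamma$ almost surely.

By Lemma 4.2, $K$ is a proper closed subset of a hyperplane, which contradicts Lemma A.1. Thus $E[H_*]<np_{\max}$, and (11) completes the proof.

**Proof of part (b).** Tightness and the form of the limits follow from Lemma 4.5 and (13).

Suppose that $H_*$ is supported on a finite set $F$. By Lemma 4.5(iii), $z(0)=z(1)\in F$ almost surely. Then $x(1)-x(0)\in\Gamma$, and Lemma 4.5(ii) gives
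$$x(0)\in K:=\{y\in\mathbb R_+^n:\ y_\Sigma\in F,\ \min_iy_i=0\}+\Gamma .$$
The group $\Gamma$ is discrete by Lemma 4.2. So $K$ is a locally finite union of polytopes of dimension at most $n-2$. This contradicts Lemma A.1. ∎

## Appendix B. Proof of Theorem 3.5

Here $m=1$ and $T=k$. Put $N=a+b$, and change units by setting
$$Y(t)=NX(t)=\frac{Q(tT)}{gT},\qquad\zeta(t)=Y_\Sigma(t).$$
In these units, a fluid step sends $y$ to $((y_1-a)^+,\,y_2+a)$ if queue 1 is skipped. It sends $y$ to $(y_1+b,\,(y_2-b)^+)$ if queue 2 is skipped.

Since $E[\xi_\Sigma^2]/\bar u\to0$, the prefactor in (5) tends to $1$. Thus $Z$ under $P$ and $H$ under $\widehat P$ have the same limit laws. By (16), $\zeta(0)\le2a+o(1)$ with probability tending to one. By (11), it suffices to show that $\zeta(0)$ converges in distribution to the uniform law on $[2a-2,2a-1]$.

**Step 1: fluid paths.** Consider a fluid path $y$ without reflection, with total $z$. By (14), $y_1$ stays in $[z/2-a,\ z/2+b]$, an interval of length $N$. Each step adds $b$ to $y_1$ modulo $N$, and $\gcd(b,N)=1$. So $y_1$ visits the unique point of $(z/2-a,\ z/2-a+1]$ that is congruent to $y_1(0)$ modulo $1$.

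This point must be nonnegative. Therefore $z\ge2a-2$, and
$$y_1\equiv-r\pmod 1\ \text{ with }0<r<1\quad\Longrightarrow\quad z\ge2a-2r. \tag{17}$$

A general fluid path has shifts towards $-\infty$ that converge to a path without reflection, as in Section 4.3. Hence every fluid path has total at least $2a-2$.

**Step 2: a typical time window.** Let $\delta=\epsilon/g$, and call $s=\delta t$ the *slow time*. Fix a large $L$, and consider the window $-1\le s\le L+2$. With probability tending to one:

- all cycles in the window are good, since there are $O(1/\epsilon)=o(k)$ of them;
- all partial sums of the conditionally centered variables $\xi(t)$ in the window are $o(1)$, by Doob's inequality, since their total variance is $O(1/(k\epsilon))$;
- $\zeta(0)\le2a+o(1)$.

We work on this event. All $o(1)$ terms below are uniform over its outcomes and over $0\le s\le L+1$.

Call $t$ a *contact* of queue $i$ if $X_i(t)\le2\eta$. By (8) and (9), $u_i(t)$ is zero unless $t$ or $t+1$ is a contact of queue $i$. It is $o(1)$ unless $t+1$ is one. So, up to a total error $o(1)$, $\zeta$ decreases at unit rate in slow time until just before the next contact.

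At a contact $t$ of queue 1, that queue was skipped in cycle $t-1$. Then $Y_2(t-1)\le Y_1(t-1)\le a+o(1)$, and
$$\zeta(t)=Y_2(t-1)+a+o(1)\le\min\{\zeta(t-1)/2+a,\ 2a\}+o(1). \tag{18}$$
In the same way, $\zeta(t)\le2b+o(1)$ at a contact of queue 2. It follows that $\zeta\le2a+o(1)$ throughout.

Looking backwards from any sequence of times in the window, we can now extract a fluid path as a limit. Step 1 then gives
$$2a-2-o(1)\le\zeta(t)\le2a+o(1). \tag{19}$$
Because $2b\le2a-4$, queue 2 has no contacts, and hence no unused service.

Let $n_2(t)$ count the cycles in $[0,t)$ in which queue 2 is selected. Then
$$Y_2(t)=Y_2(0)+(N-\delta)n_2(t)-bt+o(1).$$
Since $Y_2$ is bounded, $\delta n_2(t)=p_2s+o(1)$. Therefore
$$Y_2(t)\equiv Y_2(0)-p_2s+o(1)\pmod1. \tag{20}$$
At contacts, $\zeta=Y_2+o(1)$. Between contacts, $Y_1=\zeta-Y_2$ decreases modulo $1$ at rate $1-p_2=p_1$.

**Step 3: a contact below the top level.** Put $\omega=(1-2p_2)/3\in(0,1)$. By (19), every slow-time interval of fixed length greater than $2$ contains a contact.

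The phase $Y_2(0)-p_2s$ stays in $[\omega,1-\omega]$ modulo $1$ during intervals of length $(1-2\omega)/p_2>2$. These intervals recur with period $1/p_2$. By (19) and (20), there is thus a contact $t_0$, at a slow time $s_0\le2/p_2$, with
$$\zeta(t_0)\le2a-\omega+o(1).$$

**Step 4: contacts are then frequent.** We claim that a contact $t$ with $s\le L$ and $\zeta(t)\le2a-\omega/2$ is followed by another within slow time $o(1)$.

Otherwise, for some fixed $h\in(0,\omega/4)$ and along a subsequence, such a contact is followed by a gap of slow length $h$. Look backwards from the end of this gap. In the limit we obtain a fluid path without reflection, with total at most $2a-\omega/2$ and with $y_1\equiv-p_1h$ modulo $1$. Since $2p_1h<\omega/2$, this contradicts (17).

**Step 5: the sawtooth.** Let $t$ be a contact as in Step 4, and let $t'$ be the next one. Then $\zeta(t'-1)=\zeta(t)+o(1)$. By (20), $\zeta(t')-\zeta(t)$ is within $o(1)$ of an integer $j$.

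We have $j\ge0$, because the total falls by at most $o(1)$ in a good cycle. By (18) and (19),
$$j\le a-\zeta(t)/2+o(1)\le1+o(1).$$
So either $j=0$, or $j=1$ and $\zeta(t)=2a-2+o(1)$.

By induction, at every contact from $t_0$ up to slow time $L$,
$$\zeta(t)=\zeta(t_0)-p_2(s-s_0)+I(t)+o(1).$$
Here the integer $I(t)$ changes only through jumps of $\zeta$ from $2a-2+o(1)$ to $2a-1+o(1)$. The errors do not accumulate, because (20) holds uniformly. In particular, the bound $\zeta\le2a-\omega+o(1)$ persists, so Step 4 applies at each stage.

By (19), the first jump occurs by slow time $4/p_2$. Contacts are $o(1)$ apart, and the total changes by $o(1)$ between them. Hence, for all $t$ with $4/p_2\le s\le L$,
$$2a-2-o(1)\le\zeta(t)\le2a-1+o(1),\qquad\zeta(t)\equiv Y_2(0)-p_2s+o(1)\pmod1 .$$

For a bounded continuous function $\phi$, the average of $\phi(\zeta(t))$ over $0\le s\le L$ is therefore
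$$\int_{2a-2}^{2a-1}\phi(z)\,dz+O(1/L)+o(1).$$
By stationarity, the expectation of this average is $E[\phi(\zeta(0))]$. Letting $\epsilon\to0$ and then $L\to\infty$ proves the convergence to the uniform law. Multiplying by $g$ gives the stated interval, and (11) gives
$$\Delta\to g\left(2a-\tfrac32\right)=2\mu_1-\tfrac32g. \qquad ∎$$
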